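\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\varphi}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lab}{lab}

\title{Structured Strong Lottery Tickets Exist at Polynomial Width If and Only If the Random Network Is Deeper by a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
According to the Strong Lottery Ticket Hypothesis (SLTH), pruning alone can turn a random neural network into an approximation of any sufficiently smaller target.
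When individual weights are pruned, one layer more than the target is enough.
The known polynomial bound for structured pruning instead doubles the depth.
We determine what it costs to avoid this.
For convolutional targets with $\ell$ layers and $c$ channels, and for a sufficiently small inverse-polynomial error, we prove that the width required of a random network with $\ell+k$ layers is $c^{\ell/k+O(1)}$.
Consequently, a width polynomial in $c$, $\ell$ and $\log(1/\eps)$ suffices for error $\eps$ if and only if $k=\Omega(\ell)$.
With one extra layer, structured pruning needs width exponential in the depth, while unstructured pruning needs only polynomial width.

The lower bound holds even if every filter may be rescaled and given an arbitrary bias.
It rests on a potential function that counts the neurons changing sign on a cube of inputs, and it assumes nothing about how the subnetwork imitates the target.
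\end{abstract}

\section{Introduction}

Modern neural networks have far more parameters than they appear to need, and pruning is a standard way to recover some of the cost \citep{Hoefler}.
The Lottery Ticket Hypothesis of \citet{Frankle} proposes that a sparse trainable subnetwork is already present at initialisation.
Later experiments found subnetworks that are accurate with no training at all \citep{Ramanujan}.
The claim that such subnetworks exist is the \emph{Strong Lottery Ticket Hypothesis (SLTH)}, first proved by \citet{Malach}.

Most proofs of the SLTH delete individual weights.
Hardware gains much more from \emph{structured pruning}, which deletes whole neurons or filters and leaves a smaller dense network.
For Convolutional Neural Networks (CNNs), the following is known.

\begin{theorem}[\citealp{DDN}, informal]\label{thm:ddn}
Consider norm-bounded target CNNs with $\ell$ layers, $c$ channels and $\sqrt d\times\sqrt d$ kernels.
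With high probability, a random CNN with $2\ell$ layers and $O(d^5c^6\log^2(dc\ell/\eps))$ filters per layer can be pruned to approximate each of them within $\eps$, using only filter removal and channel-blocked masks.
\end{theorem}

The first unstructured theorems also used $2\ell$ layers.
There the doubling turned out to be unnecessary: \citet{BurkholzConv,BurkholzDepth} obtained depth $\ell+1$ at almost no cost in width.
\citet{DDN} suggest adapting these constructions to structured pruning, both to reduce the depth and to remove their assumption that every other layer is $1\times1$.

There is a reason to expect difficulty.
Keeping or removing a filter is a single decision, and it affects every filter of the next layer.
To give $m$ filters prescribed weights on $c$ channels, one needs about $mc$ filters in the preceding layer.
If those filters also need prescribed weights, the layer before them needs about $mc^2$, and so on.
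An extra layer stops this growth, since its incoming weights can be left random.
This reasoning only concerns subnetworks that copy the target layer by layer, however, and a subnetwork may compute the target in some unrelated way.
Counting subnetworks cannot exclude this, because suitably designed networks of polynomial width and depth $\ell+1$ do contain all the tickets (Remark~\ref{rem:designed}).
We show that in a random network the growth is unavoidable.

\subsection*{Contributions}
Let the random network have $\ell+k$ layers.
\begin{itemize}
\item We prove that structured pruning requires width about $c^{(\ell-1)/k}$, even when the scale and the bias of every filter can be chosen after seeing the target (Theorem~\ref{thm:lower}). This is our main result.
\item We prove that width about $c^{\lceil\ell/k\rceil+1}$ suffices (Theorem~\ref{thm:upper}). If the random network has biases of suitable variance, this holds with filter removal alone and without $1\times1$ layers.
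\item The two exponents differ by at most $2$. Hence a polynomial bound like that of Theorem~\ref{thm:ddn} holds exactly when $k=\Omega(\ell)$. At depth $\ell+1$, structured and unstructured pruning are exponentially far apart (Corollary~\ref{cor:main}).
\end{itemize}

\section{Related Work}

\subsection{SLTH}
The polynomial width overhead of \citet{Malach} was reduced to a logarithmic one by \citet{Pensia} and \citet{Orseau}, and \citet{DNV} treated CNNs.
For depth $\ell+1$, \citet{BurkholzConv} shows that unstructured pruning approximates a given CNN with width $O(c(\ell\log(dc)+\log(1/\eps)))$.
That result is stated for uniform weights, with a remark that normal weights work as well.

\subsection{Structured pruning}
With one hidden layer, \citet{Malach} relate neuron pruning to random features, whose limitations were shown by \citet{Yehudai}.
\citet{Ferre} prove that neuron pruning of one hidden layer needs width $\Omega(1/\eps)$ to approximate a single ReLU.
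These arguments do not cover deep networks, where pruning one layer changes the features available to the next.

A more permissive model freezes the weights and tunes a scale and a bias for each neuron.
\citet{Giannou} show that depth $2\ell$ and width $c^2$ then suffice for dense targets.
Our lower bound covers this model, so with normal weights a constant-factor increase in depth is needed there too.
Our upper bound uses their idea of keeping a layer of ReLUs always active, together with the duplication of channels from \citet{BurkholzConv} and the masked layer of \citet{DDN}.

\subsection{Depth separation}
Self-similar targets are a standard source of depth separations \citep{Telgarsky,MalachFractal}.
The closest technique to ours is that of \citet{Safran}, who copies a function onto many small cubes.
The first layer of a competing network is affine on one of these cubes and can be peeled off.
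We use this idea.
On its own it gives lower bounds against networks \emph{shallower} than the target.
Our networks are deeper than the target, and the new step is to show that random weights limit the number of useful nonlinearities that one layer can pass to the next.

\subsection{Random subset sum}
The theorem of \citet{Lueker} on random subset sums underlies most results on the SLTH.
Multidimensional versions are due to \citet{Borst} and \citet{Becchetti}, and \citet{DDN} handle normal vectors multiplied by a normal scalar.
Our upper bound needs a version for rank-one matrices that is nearly linear in the dimension.
We derive it from the theorem on spread measures of \citet{FKNP}.

\section{Preliminaries and contribution}

We write $[n]=\{1,\dots,n\}$ and let $\relu$ be the ReLU, with $x^+=\relu(x)$ and $x^-=\relu(-x)$.
The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ of a tensor are taken entrywise.
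A kernel $K$ acts on a $D\times D$ image $X$, padded with zeros, by
\[
(K*X)_{y,j}=\sum_{x,a}K_{x,a,j}\,X_{y-x,a}.
\]
Here $a$ is an input channel, $j$ is a filter, and $x$ ranges over a square window in $\mathbb Z^2$ containing $0$.
Fully-connected networks are the case $D=1$.

Our targets are those of \citet{DDN}.
The class $\cF(c_0,\dots,c_\ell)$ consists of the functions
\[
f(X)=K^{(\ell)}*\relu\bigl(K^{(\ell-1)}*\cdots\relu(K^{(1)}*X)\bigr),
\qquad K^{(i)}\in\R^{\sqrt d\times\sqrt d\times c_{i-1}\times c_i},\quad\|K^{(i)}\|_1\le1 .
\]
We let $\dist(f,g)$ be the supremum of $\|f(X)-g(X)\|_{\max}$ over $X\in[-1,1]^{D\times D\times c_0}$.
A \emph{random CNN} of depth $L$ and width $n$ has the same form, with $L$ kernels, $n$ filters in each hidden layer, and independent standard normal weights.
Each of its layers has a window of size $1\times1$ or $\sqrt d\times\sqrt d$.

\begin{definition}[Structured and recalibrated subnetworks]
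A \emph{structured subnetwork} is obtained by removing any set of hidden filters, and restricting any set of the remaining filters to one input channel each.
In a \emph{recalibrated subnetwork}, each filter may in addition be multiplied by any real number and given any bias.
\end{definition}

A channel-blocked mask divides the filters of a layer into equal consecutive groups and restricts the $a$-th group to input channel $a$.
Thus the subnetworks built in the proof of Theorem~\ref{thm:ddn} are structured in our sense.
Our main result is a lower bound for the larger class.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $C$ with the following property.
Let $k,q,c,c_\ell\ge1$, $\ell\ge2$, $c_0\ge q+2$ and $n\ge\max\{c,\ell\}$ be integers, and let $D=1$ or $D>2(\ell+k)(\sqrt d-1)$.
Suppose that
\begin{equation}\label{eq:hyp}
n^{k}<\left(\frac{c}{C\,q^7\,n^{2/q}\log n}\right)^{\ell-1}.
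\end{equation}
Then there is $f\in\cF(c_0,c,\dots,c,c_\ell)$ such that, with probability at least $1-1/n$, every recalibrated subnetwork $g$ of a random CNN of depth $\ell+k$ and width $n$ satisfies
\[
\dist(f,g)\ge n^{-60q^2\ell}.
\]
\end{theorem}

The parameter $q$ is free, and the factor $n^{2/q}$ becomes negligible as $q$ grows.
So the theorem says, roughly, that approximation requires $n^k\ge c^{\ell-1}$.
The next theorem is a near converse.

\begin{theorem}[Upper bound]\label{thm:upper}
There is a universal constant $C$ with the following property.
Let $0<\eps\le1/2$ and $0=i_0<i_1<\dots<i_k=\ell$.
Put $c=\max_ic_i$, $t=\max_j(i_j-i_{j-1})$ and $P=\max_j\prod_{i=i_{j-1}}^{i_j}c_i$.
Consider a random CNN of depth $\ell+k$ and width
\begin{equation}\label{eq:width}
n\ge dP\left(C\,d\,t^6\log^3\frac{dc\ell}{\eps}\right)^{t}
\end{equation}
in either of the following settings.
\begin{enumerate}
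\item[(a)] The layers $i_{j-1}+j$, for $j\in[k]$, are $1\times1$ and the others are $\sqrt d\times\sqrt d$. Pruning removes filters and applies channel-blocked masks to the former layers.
\item[(b)] All layers are $\sqrt d\times\sqrt d$, and each filter has an independent centred normal bias of standard deviation $\tau=dc$. Pruning only removes filters.
\end{enumerate}
With probability at least $1-\eps$, for every $f\in\cF(c_0,\dots,c_\ell)$ some pruned network $g$ satisfies $\dist(f,g)\le\eps$ for all image sizes $D$.
\end{theorem}

To combine the two, fix $d$ and let $n^*(c,\ell,k,\eps)$ be the least width at which some random CNN of depth $\ell+k$ has the following property with probability at least $1/2$: for all $D$, every $f\in\cF(c,\dots,c)$ is within $\eps$ of a structured subnetwork.

\begin{corollary}[The price of depth]\label{cor:main}\leavevmode
\begin{enumerate}
\item[(i)] Fix $1\le k\le\ell-2$ and $\eta>0$. For every sufficiently large constant $A$ and all sufficiently large $c$,
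\[
c^{(\ell-1)/k-\eta}\le n^*(c,\ell,k,c^{-A})\le c^{\lceil\ell/k\rceil+1+\eta}.
\]
\item[(ii)] Let $1\le k(\ell)\le\ell$. Then $n^*(c,\ell,k(\ell),\eps)$ is bounded by a polynomial in $c$, $\ell$ and $\log(1/\eps)$ if and only if $\inf_\ell k(\ell)/\ell>0$.
\item[(iii)] For large $\ell$ and $1\le k\le\ell/(9\log_2\ell)$, we have $n^*(\ell^9,\ell,k,2^{-61\ell^4})>2^{\ell/k}$.
\end{enumerate}
\end{corollary}

\begin{proof}
A wider network can be pruned to a narrower one, so failure at width $n$ implies $n^*>n$.
For the lower bound in (i), we may assume $(\ell-1)/k-\eta\ge1$.
With $n=\lceil c^{(\ell-1)/k-\eta}\rceil$ and $q$ a large constant, \eqref{eq:hyp} holds for large $c$.
The upper bounds in (i) and (ii) follow from Theorem~\ref{thm:upper}(a) with $t=\lceil\ell/k\rceil$ and $P=c^{t+1}$.
If $\ell/k(\ell)$ is unbounded, then (i) rules out polynomials of every degree, which completes (ii).
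For (iii), take $q=\ell$ and $n=\lceil2^{\ell/k}\rceil$, so that $\ell^9\le n\le2^\ell$.
The left side of \eqref{eq:hyp} is at most $4^\ell$, and the right side is at least $(\ell/(4C))^{\ell-1}$.
\end{proof}

For the targets in (iii), unstructured pruning needs only width polynomial in $\ell$ at $k=1$.
Also, when $k=1$ and $c_0,c_\ell$ are constants with $c_0$ large enough, the two theorems give the same exponent: the width is $c^{\ell-1\pm\eta}$.
This is essentially the number of \emph{paths} through the channels of the target.

The upper bound uses the following subset-sum theorem.
Call a random vector $v\in\R^p$ \emph{$\alpha$-regular} if $\E\|v\|_2^2\le p$ and $\Pr[|\langle v,\theta\rangle|\ge\alpha]\ge\alpha$ for every unit vector $\theta$.
We write $C_\alpha$ for constants that depend only on $\alpha>0$.

\begin{theorem}[Rank-one subset sum]\label{thm:mrss}
Let $u_1,\dots,u_N\in\R^m$ be standard normal and let $v_1,\dots,v_N\in\R^p$ be copies of an $\alpha$-regular vector, all independent.
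Let $0<\delta\le1/(3mp)$ and $N\ge C_\alpha mp\log^3(1/\delta)$.
Let $Z$ be an affine map from a Euclidean space to $\R^{m\times p}$ such that $\E\|Z(\theta)\|_2^2\le9mp\log(1/\delta)$ for standard normal $\theta$.
With probability at least $1-\delta$, for every $\theta$ with $\|\theta\|_2\le1$ there is $S\subseteq[N]$ such that
\[
\Bigl\|\sum_{i\in S}u_iv_i^\top-Z(\theta)\Bigr\|_2\le\delta .
\]
\end{theorem}

\subsection{Comparison with the bound at double depth}
For $k=\ell$, Theorem~\ref{thm:upper} gives width $O(d^2c^2\log^3(dc\ell/\eps))$.
This lowers the powers of $d$ and $c$ in Theorem~\ref{thm:ddn} at the cost of one logarithm.
For $k<\ell$, we know of no earlier polynomial upper bound, and of no lower bound that grows exponentially with the depth.

\begin{remark}[The obstruction is randomness]\label{rem:designed}
A designed network of depth $\ell+1$ and width $O(dc^2\log(dc\ell/\eps))$ approximates every target by filter removal.
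For each entry $(x,a,a')$ of each target kernel and each number $\pm2^{-j}$ with $j=O(\log(dc\ell/\eps))$, provide one copy of channel $a$.
Its only nonzero outgoing weights equal that number, lie at position $x$, and lead to all copies of channel $a'$.
The extra first layer holds the copies of $X_a^+$ and $X_a^-$.
Removing filters then selects the binary digits of the target weights.
\end{remark}

\section{Analysis}

Sections~\ref{sec:cross} and~\ref{sec:lower} prove the lower bound.
Sections~\ref{sec:mrss} and~\ref{sec:upper} prove the upper bound.
The standard tools that we use are stated in Appendix~\ref{app}.

\subsection{Sign changes of random neurons}\label{sec:cross}

Assume the hypotheses of Theorem~\ref{thm:lower}.
They imply $k<\ell$ and $n\ge c\ge Cq^7/2$, so we may take $n/q^7$ to exceed any given constant.
Let $b$ be the largest power of two with $2qb+1\le c$, so that $b\ge c/(5q)$.
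Put
\[
\nu=q^q,\qquad\kappa=n^{-6q^2},\qquad\rho=\kappa^5 .
\]
For an affine function $a$ on $\R^q$, let $\|a\|$ be the maximum of $|a|$ on $[0,1]^q$.
A function \emph{crosses} a set if it takes both a positive and a negative value there.
If $a$ does not cross a set, then $\relu(a)$ coincides on that set with $a$ or with $0$.

We will place $b^q$ small cubes in $[0,1]^q$ and show that few neurons of a random layer can cross many of them.
Call $T\subseteq[b]^q$ a \emph{frame} if it has $q+1$ elements and they have pairwise distinct values in some coordinate.
Every subset of $[b]^q$ with more than $\nu$ elements contains a frame.

\begin{lemma}[General position]\label{lem:gp}
There are vectors $\xi_{i,j}\in\R^q$, for $i\in[q]$ and $j\in[b]$, with $\|\xi_{i,j}-\frac{j-1/2}{b}e_i\|_{\max}\le\frac1{8qb}$, such that the points $p_\sigma=\sum_{i}\xi_{i,\sigma_i}$, $\sigma\in[b]^q$, satisfy
\[
\max_{\sigma\in T}|a(p_\sigma)|\ge\kappa\|a\|
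\qquad\text{for every frame $T$ and every affine function $a$.}
\]
\end{lemma}

\begin{proof}
Choose the $\xi_{i,j}$ independently and uniformly in the allowed cubes.
All the points $p_\sigma$ then lie in $[0,1]^q$.
Fix a frame $T$ with distinct values in coordinate $i$, and fix $\sigma\in T$.
The vector $\xi_{i,\sigma_i}$ occurs in $p_\sigma$ and in none of the other $q$ points of the frame.
Condition on all the other vectors, and take a hyperplane through those $q$ points.
Its unit normal has a coordinate of size at least $q^{-1/2}$.
Hence $p_\sigma$ is within distance $\delta$ of it with probability at most $8q^{3/2}b\delta\le n^2\delta$.

There are at most $n^{2q^2}$ pairs $(T,\sigma)$.
With $\delta=n^{-2q^2-3}$, some outcome therefore has every point of every frame at distance at least $\delta$ from the affine hull of the others.
The barycentric coordinates $\lambda_\sigma$ of a frame are then $\delta^{-1}$-Lipschitz and vanish somewhere in the unit cube, so $\|\lambda_\sigma\|\le\sqrt q/\delta$.
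The claim follows from $a=\sum_{\sigma\in T}a(p_\sigma)\lambda_\sigma$ and $(q+1)\sqrt q/\delta\le1/\kappa$.
\end{proof}

Fix these points and define the \emph{small cubes} $B_\sigma=p_\sigma+[0,\rho]^q$.
In the maximum norm, $B_\sigma$ lies within $1/(4b)$ of the centre of cell $\sigma$ of the grid of side $1/b$.
An affine function $a$ varies by at most $2\rho\|a\|$ on $B_\sigma$.
If it crosses $B_\sigma$, then $|a(p_\sigma)|\le2\rho\|a\|<\kappa\|a\|$.
Therefore
\begin{equation}\label{eq:affine}
\text{an affine function crosses at most $\nu$ small cubes.}
\end{equation}

A combination of ReLUs can cross all the small cubes, but only if its coefficients nearly satisfy a linear equation.
To state this, let $\Pi_Tg$ be the affine function that agrees with $g$ at the points of the frame $T$, and put
\[
\Delta_{T,\sigma}\,g=g(p_\sigma)-(\Pi_Tg)(p_\sigma).
\]
The functional $\Delta_{T,\sigma}$ is linear and vanishes on affine functions.

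\begin{definition}[Degenerate vector]
Let $I\subseteq[n]$, and let $\mathbf a=(a_i)_{i\in I}$ be a family of affine functions.
A vector $u\in\R^n$ is \emph{degenerate} for $\mathbf a$ if there are a frame $T$, an index $\sigma\in[b]^q$ and an $i\in I$ with
\begin{equation}\label{eq:deg}
\Bigl|\sum_{j\in I}u_j\,\Delta_{T,\sigma}\,\relu(a_j)\Bigr|<\kappa\,\bigl|\Delta_{T,\sigma}\,\relu(a_i)\bigr| .
\end{equation}
\end{definition}

The next two lemmas place no bound on the sizes of the $a_i$.
This is why arbitrary rescaling can be allowed.

\begin{lemma}[Few crossings]\label{lem:few}
Suppose that $u$ is not degenerate for $\mathbf a$ and that $\|u\|_1\le n^2$.
Let $g=a_0+\sum_{i\in I}u_i\relu(a_i)$, with $a_0$ affine.
Among the small cubes crossed by no $a_i$ with $i\in I$, the function $g$ crosses at most $(n+1)\nu$.
\end{lemma}

\begin{proof}
Suppose that $g$ crosses more, and let $A\subseteq[b]^q$ index those cubes.
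Each $i\in I$ divides $A$ into two sides.
On the \emph{active} side we have $a_i\ge0$ on $B_\sigma$.
On the other side, $a_i$ takes a negative value on $B_\sigma$, so $\relu(a_i)=0$ there.

While some side of some $i$ has between $1$ and $\nu$ elements, delete those elements from $A$.
After at most $n$ deletions, more than $\nu$ elements remain.
An index that has been used has all of them on one side, so it is never used again.
When the process stops, $|A|>\nu$, and each $i$ has either an empty side or more than $\nu$ elements on both sides.
Let $I'$ be the set of indices of the second kind.
On the cubes indexed by $A$,
\[
g=a'+\sum_{i\in I'}u_i\relu(a_i)
\]
for a single affine function $a'$.
By \eqref{eq:affine}, $I'$ is not empty.
Choose $i\in I'$ maximising $\Lambda=\|a_i\|$, and note that $\Lambda>0$.
Choose also a frame $T\subseteq A$.

Let $\mu=\max_{\sigma\in A}|g(p_\sigma)|$.
Since $g$ crosses each of these cubes, $\mu\le2\rho(\|a'\|+n^2\Lambda)$.
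Lemma~\ref{lem:gp} gives $\kappa\|a'\|\le\mu+n^2\Lambda$.
Together these yield $\|a'\|\le4n^2\Lambda/\kappa$ and $\mu\le10\rho n^2\Lambda/\kappa$.
Lemma~\ref{lem:gp} also gives $\|\Pi_Tg\|\le\mu/\kappa$.
Hence
\begin{equation}\label{eq:small}
|\Delta_{T,\sigma}\,g|\le2\mu/\kappa\le20n^2\kappa^3\Lambda\qquad\text{for all }\sigma\in A .
\end{equation}

Now let $\pi=\Pi_T\relu(a_i)$.
The value $\Delta_{T,\sigma}\relu(a_i)$ equals $(a_i-\pi)(p_\sigma)$ on the active side and $-\pi(p_\sigma)$ on the other side.
One of $\|a_i-\pi\|$ and $\|\pi\|$ is at least $\Lambda/2$, and both sides contain a frame.
So some $\sigma\in A$ has $|\Delta_{T,\sigma}\relu(a_i)|\ge\kappa\Lambda/2$.
As $u$ is not degenerate, $|\Delta_{T,\sigma}\,g|\ge\kappa^2\Lambda/2$.
This contradicts \eqref{eq:small}, because $40n^2\kappa<1$.
\end{proof}

\begin{lemma}[Few degenerate rows]\label{lem:rows}
Let $\Gamma=C_1q^3\log n$, where $C_1$ is a large universal constant.
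With probability at least $1-n^{-4}$, a standard normal $n\times n$ matrix has the following property.
For every $I\subseteq[n]$ and every family $\mathbf a=(a_i)_{i\in I}$, at most $\Gamma|I|$ of its rows are degenerate for $\mathbf a$.
\end{lemma}

\begin{proof}
No vector is degenerate for the empty family, so fix $I$ with $|I|=m\ge1$.
For fixed $\mathbf a$, $T$ and $\sigma$, the sum in \eqref{eq:deg} is a centred normal variable with standard deviation at least $\max_i|\Delta_{T,\sigma}\relu(a_i)|$.
Thus \eqref{eq:deg} holds for some $i$ with probability at most $\kappa$.
There are at most $n^{3q^2}$ pairs $(T,\sigma)$.
So, for fixed $\mathbf a$, a row is degenerate with probability at most $n^{3q^2}\kappa\le1/(2n)$.

Next, fix $2n$ vectors.
We count the possible sets of degenerate ones as $\mathbf a$ ranges over $\R^{m(q+1)}$.
The values $a_i(p_\sigma)$ are at most $n^{q+1}$ linear forms in $\mathbf a$.
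Once their signs are fixed, every $\Delta_{T,\sigma}\relu(a_i)$ is a linear form in $\mathbf a$.
An inequality $|X|<\kappa|Y|$ is decided by the signs of $X\pm\kappa Y$.
The degenerate vectors are therefore determined by the signs of at most $4n^{3q^2+2}$ further linear forms.
By Lemma~\ref{lem:signs}, there are at most $n^{C'q^3m}$ possible sets, with $C'$ universal.

By Lemma~\ref{lem:double}, some $\mathbf a$ has more than $\Gamma m$ degenerate rows with probability at most $2n^{C'q^3m}2^{-\Gamma m}$.
Sum this over the at most $n^m$ sets $I$ of size $m$, and then over $m$.
\end{proof}

\subsection{Proving the lower bound for structured pruning}\label{sec:lower}

\subsubsection*{The target}
For $i\in[q]$, let $F_i\colon\R\to\R^q$ equal $\xi_{i,j}$ within distance $1/(4b)$ of $(j-1/2)/b$.
Interpolate linearly between consecutive intervals, and extend by constants at both ends.
Put
\[
\Phi(z)=\frac1\rho\Bigl(z-\sum_{i=1}^qF_i(z_i)\Bigr).
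\]
On $B_\sigma$ we have $\Phi(z)=(z-p_\sigma)/\rho$, so $\Phi$ maps every small cube onto $[0,1]^q$.

The \emph{children} of a cube $B$ are the images of the small cubes under the dilation and translation taking $[0,1]^q$ to $B$.
The unit cube has \emph{level} $0$, and the children of a cube of level $i$ have level $i+1$.
The iterate $\Phi^i$ maps every cube of level $i$ onto $[0,1]^q$.

Each $F_i$ has $2(b-1)$ breakpoints $\theta$.
Thus $\Phi$ is a linear function of the $2qb+1\le c$ quantities $\relu(z_i-\theta)$, $\relu(\pm z_i)$ and $\relu(1)$.
We use only inputs of the form
\begin{equation}\label{eq:input}
x=(y+\rho z_1,\dots,y+\rho z_q,\ y,\ 1,\ 0,\dots,0),\qquad y\in[0,1/2],\quad z\in[0,1]^q .
\end{equation}
Both $z$ and the constant $1$ are linear functions of $x$.
So a bias-free network with $\ell-1$ hidden layers of width $c$ computes $2(\Phi^{\ell-1}(z))_1-1$.
Its weights are at most $8/\rho$ in absolute value, so each weight matrix has $\|\cdot\|_1\le8c^2/\rho\le\rho^{-2}$.
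Multiply each matrix by $\rho^2$ and place it at position $0$ of an otherwise zero kernel.
This gives $f\in\cF(c_0,c,\dots,c,c_\ell)$, acting on each pixel separately, whose first output is
\begin{equation}\label{eq:target}
\rho^{2\ell}\bigl(2(\Phi^{\ell-1}(z))_1-1\bigr).
\end{equation}
It takes both values $\pm\rho^{2\ell}$ on every cube of level $\ell-1$.

\subsubsection*{The random network}
Let $L=\ell+k$.
Consider images all of whose pixels equal \eqref{eq:input}, and read the first output channel at a central pixel.
If $D=1$, only position $0$ of each kernel matters.
Otherwise the padding does not reach this pixel, and each kernel acts through its sum over the window.
In both cases we obtain a fully-connected network with independent centred normal weights, of equal variance within each layer.
Since rescaling is allowed, we may take them to be standard normal.
We ignore the inputs beyond the first $q+2$.

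By a union bound and $L\le2n$, the following all hold with probability at least $1-1/n$:
\begin{itemize}
\item every weight is at most $n$ in absolute value;
\item every row $w$ of the first layer has $|w_1+\dots+w_{q+1}|\ge n^{-3}$;
\item every later layer has the property in Lemma~\ref{lem:rows}.
\end{itemize}
From now on the argument is deterministic.
Fix a recalibrated subnetwork $g$.
Each preactivation has the form $\gamma\langle u,h\rangle+\beta$, where $h$ is the output of the preceding layer and $u$ is either the neuron's own row or a standard basis vector.
A removed neuron has $\gamma=\beta=0$.
We say that a neuron crosses a set if its preactivation does, and we count the output as a neuron of layer $L$.

Consider a first-layer neuron with row $w$, as a function of $z$.
It crosses $[0,1]^q$ only for $y$ in an interval of length at most $\rho\|w\|_1/|w_1+\dots+w_{q+1}|\le\rho n^5$.
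For a neuron restricted to one input, the length is at most $\rho$.
Since $\rho n^6<1/2$, we can fix $y$ so that no first-layer neuron crosses $[0,1]^q$.

\subsubsection*{The potential}
For a cube $Q\subseteq[0,1]^q$, let $s(Q)$ be the first layer in which some neuron crosses $Q$.
Let $m(Q)$ be the number of neurons of that layer that cross $Q$.
Define
\[
\Psi(Q)=m(Q)\,n^{-s(Q)},
\]
and set $\Psi(Q)=0$ if no neuron crosses $Q$.
Suppose that no neuron before layer $s$ crosses $Q$.
Then all preactivations of layer $s$ are affine on $Q$.
If at most $M$ of them cross $Q$, then
\begin{equation}\label{eq:psi}
\Psi(Q)\le\max\{M,1\}\,n^{-s},
\end{equation}
because every layer has at most $n$ neurons.

\begin{lemma}[Subdivision]\label{lem:sub}
Let $r\le n$ be a power of two, and split a cube $Q$ into $r^q$ equal cubes.
One of them, $Q'$, has $\Psi(Q')\le2q^2\Psi(Q)/r$.
\end{lemma}

\begin{proof}
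An affine function crosses at most a fraction $q/r$ of the parts.
To see this, move along a column of $r$ parts in the direction of its largest coefficient.
Each step shifts the function by at least $1/q$ of its oscillation on a part, so at most $q$ parts of the column are crossed.

Assume $\Psi(Q)>0$, and write $s=s(Q)$ and $m=m(Q)$.
By averaging, some part is crossed by at most $qm/r$ neurons of layer $s$.
If $r\le2qm$, the claim follows from \eqref{eq:psi}.

Otherwise, let $r_1$ be the power of two in $(qm,2qm]$, and first split $Q$ into $r_1^q$ parts.
Some part $Q_1$ is crossed by no neuron of layer $s$.
If $s=L$, the potential vanishes on all subcubes of $Q_1$.
If $s<L$, the preactivations of layer $s+1$ are affine on $Q_1$.
Split $Q_1$ into $(r/r_1)^q$ parts.
One of them, $Q'$, is crossed by at most $qnr_1/r$ neurons of layer $s+1$.
This bound is at least $1$, so \eqref{eq:psi} gives $\Psi(Q')\le(qr_1/r)\,n^{-s}\le2q^2\Psi(Q)/r$.
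\end{proof}

The next lemma is where the randomness of the hidden layers is used.
For a network with arbitrary weights, the factor $\Gamma/n$ would have to be replaced by $1$.

\begin{lemma}[Descent]\label{lem:descent}
Let $Q\subseteq B$ be cubes such that $Q$ contains more than $n(n+2)\nu$ children of $B$.
One of these children, $B'$, has $\Psi(B')\le(\Gamma/n)\,\Psi(Q)$.
\end{lemma}

\begin{proof}
Assume $\Psi(Q)>0$.
Change coordinates so that $B$ is the unit cube and its children are the small cubes.
Let $s=s(Q)$, and let $I$ be the set of neurons of layer $s$ that cross $Q$.
For $i\in I$, let $a_i$ be the affine function that agrees on $Q$ with the preactivation of neuron $i$.
Discard the children crossed by some $a_i$.
By \eqref{eq:affine}, there are at most $n\nu$ of them.
If $s=L$, any remaining child in $Q$ has potential $0$.

Suppose $s<L$.
The neurons of layer $s$ outside $I$ have affine outputs on $Q$.
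Hence each preactivation of layer $s+1$ is, on $Q$, either constant or a nonzero multiple of
\[
a_0+\sum_{i\in I}u_i\relu(a_i),
\]
where $a_0$ is affine and $u$ is the neuron's row or a basis vector.
If $u$ is a row that is not degenerate for $(a_i)_{i\in I}$, Lemma~\ref{lem:few} shows that the neuron crosses at most $(n+1)\nu$ of the remaining children.
The same holds if $u=e_i$: for $i\in I$, apply the lemma to the one-element family $(a_i)$, for which $e_i$ is not degenerate; for $i\notin I$, use \eqref{eq:affine}.

Discard the children crossed by any of these neurons.
In total, at most $n\nu+n(n+1)\nu$ children are discarded, so some child $B'\subseteq Q$ remains.
No neuron of the first $s$ layers crosses $B'$.
In layer $s+1$, only neurons with degenerate rows can cross it, and Lemma~\ref{lem:rows} bounds their number by $\Gamma|I|$.
By \eqref{eq:psi}, $\Psi(B')\le\Gamma|I|\,n^{-s-1}$.
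\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r$ be the largest power of two not exceeding $b/(2qn^{2/q})$.
By \eqref{eq:hyp}, $r\ge1$.
Split a cube $B$ into $r^q$ equal parts.
Each part contains $(b/r)^q\ge2n^2\nu>n(n+2)\nu$ children of $B$.
By Lemmas~\ref{lem:sub} and~\ref{lem:descent}, some child $B'$ of $B$ satisfies
\[
\Psi(B')\le\frac{\Psi(B)}{nR},
\qquad\text{where}\qquad
R=\frac{r}{2q^2\Gamma}\ge\frac{c}{40C_1q^7n^{2/q}\log n}.
\]
For $C\ge40C_1$, hypothesis \eqref{eq:hyp} gives $R^{\ell-1}>n^k$.

Our choice of $y$ ensures $\Psi([0,1]^q)\le1/n$.
After $\ell-1$ steps we reach a cube $B$ of level $\ell-1$ with
\[
\Psi(B)\le n^{-\ell}R^{-(\ell-1)}<n^{-L}.
\]
A nonzero potential is at least $n^{-L}$, so no neuron crosses $B$.
In particular, the output of $g$ does not change sign on $B$.
The target \eqref{eq:target} takes both values $\pm\rho^{2\ell}$ there.
Therefore $\dist(f,g)\ge\rho^{2\ell}=n^{-60q^2\ell}$.
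\end{proof}

\subsection{Random subset sum for rank-one matrices}\label{sec:mrss}

Write $X_i=u_iv_i^\top$, with $u_i$ and $v_i$ as in Theorem~\ref{thm:mrss}.
We begin with a single target.

\begin{lemma}[One target]\label{lem:one}
Let $0<\delta<1/2$, and let $h$ be an integer with $h\ge C_\alpha mp\log(h/\delta)$.
Let $Z\in\R^{m\times p}$ satisfy $\|Z\|_2^2\le h$.
With probability at least $1/2$, some subset of $\lceil C_\alpha h\log h\rceil$ independent copies of $X_1$ has a sum within distance $\delta$ of $Z$.
\end{lemma}

\begin{proof}
Put $\eta=\delta/(2\sqrt h)$ and $G(Y)=\exp(-\|Y\|_2^2/(2\eta^2))$.
Let $S_j=X_1+\dots+X_j$ and $M_j=I_p+\eta^{-2}\sum_{i\le j}v_iv_i^\top$.
Given the $v_i$, the rows of $S_j$ are independent normal vectors.
Integrating them out gives
\begin{equation}\label{eq:gauss}
\E\,G(S_j-Y)=\E\Bigl[\det(M_j)^{-m/2}\exp\Bigl(-\frac{\tr(YM_j^{-1}Y^\top)}{2\eta^2}\Bigr)\Bigr]\le\E\,G(S_j)=:g_j .
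\end{equation}
By Lemma~\ref{lem:eig}, $\sum_{i\le h}v_iv_i^\top\succeq(\alpha^3h/2)I_p$ except with probability $e^{-\gamma h}$, where $\gamma\in(0,1]$ depends only on $\alpha$.
The bound $\det M_h\le(\tr M_h/p)^p$, Jensen's inequality and the assumption on $h$ give
\[
g_h\ge(1+h/\eta^2)^{-mp/2}\ge2e^{-\gamma h}.
\]
Since $\det M_h\ge1$, the equality in \eqref{eq:gauss} now yields $\E\,G(S_h-Z)\ge\frac12e^{-1/\alpha^3}g_h$.

Let $W=(G-e^{-2h})^+$.
This function is Lipschitz, takes values in $[0,1]$, and vanishes outside the ball of radius $\delta$.
As $g_h\ge e^{-h}$ and $h$ is large, $\E\,W(S_h-Z)\ge\frac14e^{-1/\alpha^3}g_h$.

The characteristic function $\chi(\Theta)=\E\exp(-\|\Theta v_1\|_2^2/2)$ of $X_1$ is nonnegative.
If $\Theta$ has independent centred normal entries of variance $\eta^{-2}$, then $g_j=\E\,\chi(\Theta)^j$.
Jensen's inequality gives $g_{h-j}\le g_h^{1-j/h}\le e^jg_h$.
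Hence, for a constant $A$ depending only on $\alpha$,
\begin{equation}\label{eq:spread}
\sup_Y\E\,W(S_{h-j}-Y)\le A^j\,\E\,W(S_h-Z)\qquad(1\le j\le h).
\end{equation}

Take finite multisets $\Omega$, with $|\Omega|\to\infty$, whose uniform laws converge weakly to the law of $X_1$.
Sampling a fixed number of elements from $\Omega$ without replacement converges weakly to independent sampling.
As $W$ is bounded and Lipschitz, the expectations in \eqref{eq:spread} converge uniformly in $Y$.
So, for large $\Omega$, \eqref{eq:spread} holds for sampling without replacement, with $2A$ in place of $A$.

Draw an $h$-subset $\mathbf S$ of $\Omega$ with probability proportional to $W(\sum_{X\in\mathbf S}X-Z)$.
Every set $J$ of $j\le h$ elements satisfies
\[
\Pr[J\subseteq\mathbf S]\le(2A)^j\binom{|\Omega|-j}{h-j}\Big/\binom{|\Omega|}{h}\cdot(1+o(1))\le\Bigl(\frac{3Ah}{|\Omega|}\Bigr)^j\qquad(j\ge1).
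\]
By Theorem~\ref{thm:fknp}, a uniformly random subset of $\Omega$ of size $\lceil C_\alpha h\log h\rceil$ contains, with probability at least $1/2$, a set whose sum is within $\delta$ of $Z$.
This event is closed, so the bound passes to the weak limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mrss}]
Let $h=\lceil C'mp\log(1/\delta)\rceil$, with $C'$ large in terms of $\alpha$.
Since $mp\le1/\delta$, Lemma~\ref{lem:one} applies with accuracy $\delta/2$.
Let $\mu$ be the standard normal law of $\theta$.
Split the samples into two halves, each containing $\lceil\log_2(40/\delta)\rceil$ disjoint groups of the size required by the lemma.

Let $A_1$ be the set of $\theta$ for which $Z(\theta)$ is within $\delta/2$ of a subset sum of the first half.
By Markov's inequality, $\|Z(\theta)\|_2^2\le h$ outside a set of $\mu$-measure at most $1/20$.
Each such $\theta$ fails to lie in $A_1$ with probability at most $\delta/40$.
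By Fubini's theorem and Markov's inequality, $\mu(A_1)\ge9/10$ with probability at least $1-\delta/2$.
The same holds for the set $A_2$ defined using the second half and the linear map $Z(\theta)-Z(0)$.

Suppose that both sets have measure at least $9/10$, and let $\|\theta\|_2\le1$.
The law $\mu$ is symmetric, and shifting it by $\theta$ changes it by at most $1/2$ in total variation.
Thus $\mu(\theta-A_2)\ge2/5$, and $\theta-A_2$ meets $A_1$.
Write $\theta=\theta_1+\theta_2$ with $\theta_i\in A_i$, and take the union of the two corresponding subsets.
\end{proof}

\subsection{Proving the upper bound for structured pruning}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
After removing filters, we may assume that $n$ is the least integer satisfying \eqref{eq:width}.
Note that $n\ge2dc$.
Put
\[
\delta=\frac{\eps}{\ell\,n^{5t}},\qquad\lambda=\lceil C_\alpha\log^3(1/\delta)\rceil,
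\]
where $\alpha$ is a small universal constant.
We have $\log(1/\delta)=O(t^2\log(dc\ell/\eps)\log C)$, so $n\ge dP(2\lambda d)^t$ when $C$ is large.
Let $\mathcal E$ be the event that every weight and bias is within $2\sqrt{\log(1/\delta)}$ standard deviations of $0$.

The indices $i_j$ divide the target into $k$ blocks.
To each block we assign equally many layers of the random network, preceded by one \emph{spare} layer.
Consider one block.
Renumber its kernels $K^{(1)},\dots,K^{(t')}$ and its channel counts $c_0,\dots,c_{t'}$, where $t'\le t$.
Call the spare layer layer $0$.

\paragraph{Ordinary layers.}
In each layer $s$ we fix, independently of the target and of the weights, a \emph{pool} of $n_s$ filters and remove all the others.
For $s\ge1$, each filter $e$ of the pool has a label $\lab(e)$, the target channel that it should compute.
The pool of layer $t'$ has one filter of each label in $[c_{t'}]$, and all of these are kept.
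For $s=t'-1,\dots,1$, the pool has $\lambda dn_{s+1}$ filters of each label in $[c_s]$.
In setting (b), these layers have an additional label $0$, also with $\lambda dn_{s+1}$ filters, which should output the constant $\tau$.

For a filter $e$ of layer $s<t'$, let $u_e\in\R^{dn_{s+1}}$ list its outgoing weights to the next pool.
The coordinates are indexed by a window position $x$ and a filter $e'$ of that pool.
Define vectors of the same shape by
\[
(Z_a)_{x,e'}=K^{(s+1)}_{x,a,\lab(e')}\quad(a\in[c_s]),
\qquad
(Z_0)_{x,e'}=\ind_{x=0}\bigl(\ind_{\lab(e')=0}-\beta_{e'}/\tau\bigr).
\]
Here $K^{(s+1)}_{x,a,0}=0$, $\beta_{e'}$ is the bias of $e'$, and $Z_0$ is used only in setting (b).
For $1\le s<t'$ and each label $a$, keep a set of filters of label $a$ whose vectors $u_e$ sum to within $\delta$ of $Z_a$.
This is an instance of Theorem~\ref{thm:mrss} with $p=1$, $v_e=1$ and $\theta=K^{(s+1)}$.

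\paragraph{The spare layer in setting (a).}
We follow \citet{DDN}.
A channel-blocked mask gives each input channel $a$ a group of $2\lambda dn_1$ filters, each with one scalar weight $w_e$.
In the first half of the group put $v_e=w_e^+$, and choose a subset with $\sum u_ev_e$ within $\delta$ of $Z_a$.
In the second half put $v_e=w_e^-$, and aim at $-Z_a$.
Both laws are $\alpha$-regular, and filters with $v_e=0$ can be left out.
The kept filters output $v_eX_a^+$ in the first half and $v_eX_a^-$ in the second.
Exact sums would therefore apply the weights $Z_a$ to $X_a^+-X_a^-=X_a$.

\paragraph{The spare layer in setting (b).}
Let $p=dc_0+1$, and take a pool of $\lambda dn_1p$ filters.
For a filter with incoming weights $w_e\in\R^{dc_0}$ and bias $\beta_e$, put
\[
v_e=(w_e,\beta_e/\tau)\,\ind_{\beta_e\ge2\|w_e\|_1}.
\]
The indicator equals $1$ whenever $\|w_e\|_1\le2\tau$ and $\beta_e\ge4\tau$, which has probability at least a universal constant $\alpha_0$.
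Since $(w_e,\beta_e/\tau)$ is standard normal, $v_e$ is $(\alpha_0/2)$-regular.

Again we leave out filters with $v_e=0$.
If $\|X\|_{\max}\le2$, the others are always active.
Their output at pixel $y$ is $\langle v_e,\widehat X_y\rangle$, where $\widehat X_y=((X_{y-x,a})_{x,a},\tau)$.
So the kept filters act on layer $1$ exactly as the $p$ channels of $\widehat X$ would, with outgoing weights given by the columns of $\sum u_ev_e^\top$.
This remains true at the boundary of the image, since both are padded with zeros.
Choose the subset so that this sum is within $\delta$ of the following matrix: column $(0,a)$ is $Z_a$, the last column is $Z_0$, and all other columns vanish.

\paragraph{Width and probability.}
We have $n_s\le2c_s\lambda d\,n_{s+1}$ for $1\le s<t'$, and $n_0\le2c_0\lambda d^2n_1$.
Every pool therefore has at most $dP(2\lambda d)^t\le n$ filters.
In particular, $mp\le n$ in each subset-sum instance.

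Each entry of each subset-sum target is either a coordinate of $\pm\theta$ or a constant.
The constants depend only on the biases of the next layer, which are independent of the $u_e$ and $v_e$.
When these biases obey the bound in $\mathcal E$, the constants are at most $3\sqrt{\log(1/\delta)}$ in absolute value.
Thus Theorem~\ref{thm:mrss} applies conditionally on them.
It covers all target kernels at once, since $\|\theta\|_2\le\|\theta\|_1\le1$.
There are at most $\ell n$ instances and at most $2\ell n^3$ parameters.
So $\mathcal E$ holds and all instances succeed with probability at least $1-3\ell n^3\delta\ge1-\eps$.

\paragraph{Error.}
Give the target block and the pruned block the same input $X$, with $\|X\|_{\max}\le2$.
Since $\|K*X\|_{\max}\le\|K\|_1\|X\|_{\max}$, all target activations are at most $2$.
If all the sums were exact, each kept filter of a layer $s\ge1$ would have the preactivation of its label.
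In setting (b), this is because $Z_0$, applied to the constant $\tau$, cancels the random biases and renews the constant channel.

Let $E_s$ be the largest preactivation error in layer $s$.
The inexact sums contribute at most $n^3\delta$ in each layer.
On $\mathcal E$, every filter has $\|\cdot\|_1\le n^3$.
Thus $E_1\le n^3\delta$ and $E_{s+1}\le n^3E_s+n^3\delta$, which gives $E_{t'}\le n^{4t}\delta\le\eps/\ell$.

Each target block is $1$-Lipschitz in the maximum norm and preserves the unit ball.
By induction, the error after $j$ blocks is at most $j\eps/\ell$, and the input to the next pruned block has norm at most $2$.
As $k\le\ell$, the final error is at most $\eps$.
\end{proof}

\section{Limitations and future work}

The exponents in Corollary~\ref{cor:main}(i) differ by up to $2$.
We expect the upper bound to be the right one.
Our hard target passes only a $q$-dimensional signal between layers, and closing the gap probably requires targets of full rank.

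The lower bound concerns uniform approximation at an error $c^{-A}$, where $A$ grows with $\ell$.
This is enough to rule out bounds polynomial in $\log(1/\eps)$, such as those of \citet{Pensia} and \citet{DDN}.
It leaves open whether depth $\ell+1$ can be reached with width polynomial in $c$, $\ell$ and $1/\eps$, or for typical targets with the error averaged over natural inputs.

We cover filter removal, channel-blocked masks, and the tuning of scales and biases.
We do not cover arbitrary block patterns.
Some restriction is necessary, since blocks of size one give back unstructured pruning.
It would be interesting to know which intermediate patterns permit depth $\ell+1$ at polynomial width.

Finally, the lower bound uses that the ReLU is affine away from the origin and that the weights have a density.
Smooth activations and quantised weights need other arguments.
The upper bound is an existence result and gives no efficient way to find the subnetwork.

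\appendix
\section{Technical tools}\label{app}

The first lemma is the usual bound on the number of faces of a hyperplane arrangement.

\begin{lemma}[Sign patterns]\label{lem:signs}
A list of $H$ linear forms on $\R^p$ realises at most $\sum_{i\le p}2^i\binom Hi\le(2H+1)^p$ sign patterns in $\{-,0,+\}^H$.
\end{lemma}

The next lemma is the double-sampling argument of \citet{VC}.
We apply it only to semialgebraic families, so all events are measurable.

\begin{lemma}[Double sampling]\label{lem:double}
Let $\mathcal H$ be a family of sets, each of probability at most $1/(2n)$, that cuts out at most $M$ subsets of any $2n$ points.
The probability that some set of $\mathcal H$ contains at least $t$ out of $n$ independent samples is at most $2M2^{-t}$.
\end{lemma}

\begin{proof}
Draw $n$ further samples.
If such a set exists, it misses all the new samples with probability at least $1/2$.
Now exchange the $i$-th old and new samples with probability $1/2$, independently for each $i$.
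This preserves the joint law.
Each of the at most $M$ subsets that has at least $t$ elements ends up entirely among the old samples with probability at most $2^{-t}$.
\end{proof}

The following is the small-ball argument of \citet{KM}.

\begin{lemma}[Smallest eigenvalue]\label{lem:eig}
Let $v_1,\dots,v_h\in\R^p$ be independent copies of an $\alpha$-regular vector, with $h\ge C_\alpha p$.
Then $\sum_iv_iv_i^\top\succeq(\alpha^3h/2)I_p$ with probability at least $1-e^{-\gamma h}$, where $\gamma>0$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
The sets $\{v:|\langle v,\theta\rangle|\ge\alpha\}$, for unit vectors $\theta$, are unions of two half-spaces and form a class of VC dimension $O(p)$.
Each has probability at least $\alpha$.
By the uniform convergence theorem of \citet{VC}, with the stated probability each contains at least $\alpha h/2$ of the samples.
\end{proof}

\begin{theorem}[Spread measures; \citealp{FKNP}]\label{thm:fknp}
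There is a universal constant $C$ with the following property.
Let $h\ge2$, and let $\mathbf S$ be a random $h$-subset of a finite set $\Omega$ such that $\Pr[J\subseteq\mathbf S]\le\pi^{|J|}$ for all $J\subseteq\Omega$.
If $C\pi|\Omega|\log h\le N\le|\Omega|$, then a uniformly random $N$-subset of $\Omega$ contains a set in the support of $\mathbf S$ with probability at least $1/2$.
\end{theorem}

\end{document}
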